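# Memorization without Separation: Threshold Networks on Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput et al. (2021) showed that a threshold network with $\widetilde O(1/\delta+\sqrt n)$ neurons can memorize $n$ points at normalized distance $\delta$ from one another. For quantized data, $\delta$ deteriorates with both the dimension and the finest gap of the number format. We ask how large a network such data actually require. For every finite alphabet $A\subset\mathbb R$, we determine the first-layer width and the number of neurons needed to memorize $n$ points of $A^d$, in the worst case over $d$, up to a factor $\log n$. In particular, any $n$ binary vectors can be separated by $O(n^{1/3})$ hyperplanes, and this is tight up to a factor $(\log n)^{1/3}$. Allowing a third value changes the exponent. If each feature takes at most $q$ arbitrary real values, where $3\le q\le n$, the worst-case number of neurons is $\Theta(\sqrt{qn})$, with no logarithmic gap.

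## 1 Introduction

Neural networks used in practice can fit their training sets even after the labels are replaced by noise (Zhang et al., 2017). The size needed for this kind of *memorization* is a classical subject. For the threshold activation $\sigma(z)=\mathbf 1_{z\ge0}$, Baum (1988) memorized $n$ points in general position in $\mathbb R^d$ with $O(\lceil n/d\rceil)$ neurons, and asked whether depth could bring the count down to $O(\sqrt n)$.

Some assumption is unavoidable, since $n$ collinear points with alternating labels need $n-1$ neurons in the first layer. Vershynin (2020) assumed that the points lie on the unit sphere at mutual distance at least $\delta$, and obtained $\widetilde O(e^{1/\delta^2}+\sqrt n)$ neurons. Rajput et al. (2021) reduced this to $\widetilde O(1/\delta+\sqrt n)$. They also identified the underlying geometric problem, which is to separate the points using few hyperplanes.

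Data stored on a computer have a different kind of structure. Each feature comes from a finite alphabet, such as bits, integers or floating point numbers. Such data are separated, but the guaranteed $\delta$ is the smallest relative gap of the alphabet divided by $\sqrt d$. We therefore ask: *how does the cost of memorization depend on the alphabet in which the data are written?*

**Theorem (Informal).** *Let $\gamma_1\le\gamma_2\le\cdots$ be the gaps between consecutive letters of $A$, relative to its diameter. Up to logarithmic factors, the first-layer width needed to memorize $n$ points of $A^d$, in the worst case over $d$, is*
$$\Psi=\max_{m\le n/2}\ \min\left\{\sqrt{mn},\ n^{1/3}\gamma_m^{-2/3}\right\},$$
*and the number of neurons needed is $\Psi+\sqrt n$.*

Thus the smallest gap alone does not determine the cost. One tiny gap, however small, costs only $O(\sqrt n)$ neurons, and $m$ of them cost $O(\sqrt{mn})$. Table 1 gives examples.

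| Alphabet | From Rajput et al. (2021) | Our upper bound | Our lower bound |
|---|---|---|---|
| $\{0,1\}$ | $O(\sqrt n\log n)$ | $O(n^{1/3})$ | $\Omega((n/\log n)^{1/3})$ |
| $\{0,1,\dots,q-1\}$ | $O(q\sqrt n\log n)$ | $O(n^{1/3}q^{2/3})$ | within $\log n$ |
| $\{0,\varepsilon,1\}$, $\varepsilon\le\frac12$ | $O(\varepsilon^{-1}\sqrt n\log n)$ | $O(\min\{\sqrt n,n^{1/3}\varepsilon^{-2/3}\})$ | within $\log n$ |
| $\{1,2,4,\dots,2^{q-1}\}$, $q\ge4\log n$ | $O(2^q\sqrt n\log n)$ | $O(\sqrt{qn})$ | within $\log n$ |
| any $q\ge3$ values per feature | no uniform bound | $O(\sqrt{qn})$ | $\Omega(\sqrt{qn})$ |

*Table 1: Worst-case first-layer width, for $q\le n$. The second column applies the bound $O(\delta^{-1}\log n)$ after keeping at most $n$ coordinates that distinguish the points. Width $n$ always suffices.*

In the last row, we obtain the exact order for the whole network.

**Theorem (Informal).** *For $3\le q\le n$, memorizing $n$ points whose features take at most $q$ values each requires $\Theta(\sqrt{qn})$ neurons in the worst case. Two hidden layers are enough.*

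For bounded $q$, this achieves Baum's $O(\sqrt n)$ without general position or a minimum distance. It also shows that $\sqrt n$ is the true order for ternary data.

Section 2 reviews earlier work, Section 3 fixes definitions, and Section 4 states the results. Sections 5 and 6 outline the upper and lower bounds, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related works

**Memorization with threshold activation.** Huang and Huang (1991) memorize arbitrary points with $O(n)$ neurons. Beyond the results discussed above, Dirksen et al. (2024) bound the size of an interpolating network using the distance between the two classes and suitable coverings of them. For the full Boolean cube, with $n=2^d$ points, threshold circuits of size $\Theta(\sqrt{n/\log n})$ are necessary and sufficient (Nechiporuk, 1964; Lupanov, 1973).

The closest result we know for arbitrary binary vectors is due to Melkman et al. (2023). They use random halfspaces to encode $n$ vectors with at most $s$ ones each in a layer of width $O(\sqrt s\log n)$. Rajput et al. (2021) compress binary vectors to length $O(\log n)$ through several layers of parity gates. Our binary result determines, up to $(\log n)^{1/3}$, how much compression a single layer can guarantee.

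**Memorization with ReLU activation.** Yun et al. (2019) memorize with $O(\sqrt n)$ ReLU neurons, and Vardi et al. (2021) with $\widetilde O(d+\sqrt n)$ parameters on separated data. A ReLU neuron can pass on a real-valued projection of the input, so these networks do not face the obstacle studied here.

**Separating points by hyperplanes.** Boland and Urrutia (1995) treat points in general position. Har-Peled and Jones (2017) show that $n$ random points in a cube of fixed dimension $d$ need $\widetilde\Theta(n^{2/(d+1)})$ hyperplanes. Like their lower bound and that of Rajput et al., ours exhibit many close pairs of which any one hyperplane separates few.

O'Neil (1971) proved that a hyperplane cuts an $O(1/\sqrt d)$ fraction of the edges of the Boolean cube. Our estimate (5) extends this to arbitrary alphabets, using the Fourier method of Halász (1977). The problem of cutting *all* edges of the cube (Yehuda and Yehudayoff, 2021) fixes the dimension, whereas we fix the number of points.

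## 3 Preliminaries

We use the network model of Rajput et al. (2021). A threshold network is a composition of layers $z\mapsto\sigma(Wz+b)$ with real parameters and one output neuron. There are no skip connections.

**Definition 1.** An architecture *memorizes* a finite set $\mathcal D\subset\mathbb R^d$ if each labeling $\mathcal D\to\{0,1\}$ is realized by some choice of its parameters.

A *halfspace* is a set $\{f\ge0\}$ with $f$ affine. It *separates* two points if it contains exactly one of them. Points with different labels must be separated by a neuron of the first layer.

**Definition 2.** An *alphabet* is a set $A=\{a_0<\dots<a_{q-1}\}\subset\mathbb R$ with $q\ge2$. Its *gaps* are the intervals $[a_{j-1},a_j]$. Their lengths divided by $a_{q-1}-a_0$ are their *relative lengths*, which we sort as $\gamma_1\le\dots\le\gamma_{q-1}$.

**Assumption 1 ($(m,\gamma)$-quantization).** The dataset lies in a product of alphabets $A_1\times\dots\times A_d$, each having at most $m$ gaps of relative length less than $\gamma$. Here $m\ge0$ is an integer and $\gamma\in(0,1]\cup\{\infty\}$, with $1/\infty=0$.

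**Remark 1.** Binary data are $(0,1)$-quantized. Data with at most $q$ values per feature, which we call *$q$-valued*, are $(q-1,\infty)$-quantized. If $\gamma=\infty$, then necessarily $m\ge1$.

**Notation.** Throughout, $n\ge2$ and $\log$ has base 2. The letters $c,C$ denote positive universal constants, and all constants in $O,\Omega,\Theta$ are universal. A tilde hides logarithmic factors. The *rank* of a set of points is the dimension of the span of the vectors $(x,1)$. The *parity labeling* of a product of alphabets assigns to a point the sum, modulo 2, of the indices of its letters.

## 4 Main results

Our upper bound contains neither the dimension nor any logarithmic factor.

**Theorem 1.** *Let $\mathcal D$ be an $(m,\gamma)$-quantized set of $n$ points. All pairs in $\mathcal D$ can be separated by*
$$h=O\left(\sqrt{mn}+n^{1/3}\gamma^{-2/3}\right)$$
*halfspaces. With $k=\lceil\sqrt n\rceil$, the set is memorized by a network with hidden widths $(h+k,k)$, and also by one with hidden widths $(h,h+k,k)$.*

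The next theorem gives a lower bound for each individual alphabet.

**Theorem 2.** *Let $A$ have $q$ letters, and let $1\le m\le\min\{q-1,n/2\}$ and $1\le d\le n$. There is a set of at most $n$ points in $A^d$ on which any network computing the parity labeling has first-layer width at least*
$$c\min\left\{\frac{\sqrt d}{\gamma_m},\ \frac{md}{\log n},\ \frac n{d\log n}\right\}.\tag{1}$$
*For a suitable $d$, this is $\Omega\big(\min\{\sqrt{mn}/\log n,\ (n/\log n)^{1/3}\gamma_m^{-2/3}\}\big)$.*

Let $W_A(n)$ be the least first-layer width that suffices to memorize every set of at most $n$ points in $A^d$, for every $d$. Define $N_A(n)$ in the same way for the total number of neurons, and put
$$\Psi_A(n)=\max_{1\le m\le\min\{q-1,\,n/2\}}\ \min\left\{\sqrt{mn},\ n^{1/3}\gamma_m^{-2/3}\right\}.$$

**Corollary 1.** *For every alphabet $A$,*
$$\frac{c\,\Psi_A(n)}{\log n}\le W_A(n)\le C\,\Psi_A(n),$$
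$$c\left(\frac{\Psi_A(n)}{\log n}+\sqrt{\frac n{\log n}}\right)\le N_A(n)\le C\left(\Psi_A(n)+\sqrt n\right).$$

Up to these factors, only the lengths of the gaps matter. Their order and any arithmetic relations among the letters have no effect. When different features may use different alphabets, we can remove the logarithm.

**Theorem 3.** *For $3\le q\le n$, there is a labeled $q$-valued set of at most $n$ points that requires $\Omega(\sqrt{qn})$ neurons in the first layer.*

Together with Theorem 1, this shows that both the first-layer width and the total number of neurons have worst-case order $\sqrt{qn}$. The hypothesis $q\ge3$ is necessary, since width $O(n^{1/3})$ suffices for $q=2$.

## 5 Memorization with threshold networks

We outline the proof of Theorem 1, which is given in Appendix A. The first layer has to depend on the data. By O'Neil's bound, a layer drawn independently of the data needs width $\Omega(\sqrt d)$ just to separate a random edge of the cube with constant probability.

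**Step 1: Handling points of low rank.** A set of rank $r$ is distinguished by at most $r$ coordinates. We cut every short gap in those coordinates, using $mr$ halfspaces. Another $O(\sqrt r/\gamma)$ random halfspaces separate each remaining pair with probability at least $1/2$.

**Step 2: Splitting many sets at once.** Suppose that $k$ sets are waiting to be split. If they span enough dimensions, one or two halfspaces make progress on about $r$ of them at a time. Otherwise, a constant fraction of the work lies in a subspace of dimension $O(r)$, where Step 1 applies. The cost is $O(k/r+mr+\sqrt r/\gamma)$, and optimizing $r$ gives $O(\sqrt{mk}+k^{1/3}\gamma^{-2/3})$.

The main difficulty is that quantized data are far from general position. A ham sandwich hyperplane may contain the sets that it is meant to bisect. We control this through the expected rank of a random pair drawn from each set.

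**Step 3: Giving every point its own code.** We repeatedly split the largest groups of points that share a code. The bound on the number of such groups grows geometrically. The last round therefore dominates the total, and no logarithm is lost.

**Step 4: Reading off the labels.** We divide the data into $\sqrt n$ blocks and sort each block by code. One neuron detects the $j$-th change of label in all blocks at once, and the output is an alternating sum of these neurons.

## 6 Lower bound construction

For Theorem 2, we draw about $n/m$ random axis-parallel lines. On each line we place the endpoints of the $m$ shortest gaps of $A$. This creates about $n$ pairs with opposite labels, and a hyperplane separates at most one pair per line.

To separate a pair, the hyperplane must cross the line inside a short gap. If the direction of the line has the $k$-th largest weight, this happens with probability roughly at most $m\gamma_m/\sqrt k+1/k$. These two terms produce the first two terms of (1). Adapting the hyperplane to the sample gains only $O(d\log n)$ pairs, which produces the third.

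For Theorem 3, we use alphabets $\{0,\varepsilon_l,1\}$ whose parameters lie on widely different scales. The pairs separated by a hyperplane then determine a nested sequence of subspaces whose probabilities decay rapidly. Subspaces of large probability involve few coordinates, so there are few of them. The others have probability small enough to absorb the logarithm in a union bound. Subdividing the short gaps extends the result from three values to $q$ values. Appendices B and C contain the proofs.

## 7 Conclusion

On quantized data, the cost of memorization is governed by the sorted gaps of the alphabet. It remains bounded as the dimension grows or the minimum distance shrinks.

Some questions remain. For binary data, we have not closed the gap between $(n/\log n)^{1/3}$ and $n^{1/3}$. Theorem 3 uses extremely small gaps that differ between coordinates, and for a common alphabet our lower bound can lose a factor $\log n$. Finally, the upper bound uses the Borsuk–Ulam theorem, and we do not give an efficient algorithm attaining it.

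## References

- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.
- R. P. Boland and J. Urrutia. Separating collections of points in Euclidean spaces. *Information Processing Letters*, 53, 1995.
- S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
- S. Dirksen, P. Finke, and M. Genzel. Memorization with neural nets: going beyond the worst case. *JMLR*, 25, 2024.
- C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.
- L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, 1977.
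- S. Har-Peled and M. Jones. On separating points by lines. arXiv:1706.02004, 2017.
- S.-C. Huang and Y.-F. Huang. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Transactions on Neural Networks*, 2, 1991.
- O. B. Lupanov. On the synthesis of circuits from threshold elements. *Problemy Kibernetiki*, 26, 1973.
- A. A. Melkman, S. Guo, W.-K. Ching, P. Liu, and T. Akutsu. On the compressive power of Boolean threshold autoencoders. *IEEE Transactions on Neural Networks and Learning Systems*, 34, 2023.
- E. I. Nechiporuk. On the synthesis of circuits from threshold elements. *Problemy Kibernetiki*, 11, 1964.
- P. E. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, 1, 1971.
- S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724, 2021.
- K.-Y. Siu, V. Roychowdhury, and T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Transactions on Computers*, 40, 1991.
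- G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187, 2021.
- R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM Journal on Mathematics of Data Science*, 2, 2020.
- G. Yehuda and A. Yehudayoff. Slicing the hypercube is not easy. arXiv:2102.05536, 2021.
- C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

## Appendix A. Proof of Theorem 1

When discussing spans, we identify a point $x$ with $(x,1)\in\mathbb R^{d+1}$. Affine functions then become linear, and no two data vectors are proportional. Put
$$\Phi(k)=\sqrt{mk}+k^{1/3}\gamma^{-2/3}.$$
This function is increasing and is at least 1 for $k\ge1$. It satisfies $\Phi(\theta k)\le\theta^{1/3}\Phi(k)$ for $0\le\theta\le1$.

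**Step 1: Handling points of low rank.** The helper lemmas are proved in Section A.1.

**Lemma 1.** *If $Y\subset\mathcal D$ has rank at most $r$, there is a random family of at most $mr+23\sqrt r/\gamma$ halfspaces that separates each pair in $Y$ with probability at least $1/2$.*

**Step 2: Splitting many sets at once.** We use two kinds of bisection. A halfspace *halves* a set of $t$ points if it contains $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$ of them. It then separates at least half of the pairs in that set.

**Lemma 2.** *For any $r$ nonempty subsets of $\mathcal D$, there is a linear function $f$ that is positive on at most half of each subset, negative on at most half of each subset, and whose zero set in $\mathcal D$ has rank at most $r$.*

**Lemma 3.** *Let $F$ be a subspace, and let $z_1,\dots,z_r$ be linearly independent modulo $F$. If $K_j\subset\mathcal D$ lies in $(F+\mathbb Rz_j)\setminus F$ for each $j$, then one halfspace halves all the $K_j$.*

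Let $S_1,\dots,S_k\subset\mathcal D$ have at least two points each. Independently for each $j$, let $(x_j,y_j)$ be a uniformly random ordered pair of distinct points of $S_j$. The *score* of a family of halfspaces on $S_j$ is the probability that it separates this pair. We prove that
$$\text{some family of }O(\Phi(k))\text{ halfspaces has total score at least }k/256.\tag{2}$$

Set $r=\lfloor k/(4\Phi(k))\rfloor$. If $r=0$, halve each set with its own halfspace. Otherwise $1\le r\le k/4$, and the definition of $\Phi$ gives
$$k/r\le8\Phi(k),\qquad mr\le\Phi(k),\qquad\sqrt r/\gamma\le\Phi(k).\tag{3}$$

**Step 2(a): Removing rich families.** Call a set of indices $J$ *rich* if
$$\mathbb E\,\operatorname{rank}\{x_j,y_j:j\in J\}\ge\tfrac32|J|.$$
Suppose that $J$ is rich and $|J|=r$. Apply Lemma 2 to its sets, and let $p_j$ be the fraction of $S_j$ on which $f\ne0$. The rank of the sample is at most $r$ plus the number of sampled points with $f\neq0$. Taking expectations gives $\sum_{j\in J}p_j\ge r/4$.

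The halfspaces $\{f\ge0\}$ and $\{f\le0\}$ distinguish the three signs of $f$. Given $x_j$ with $f(x_j)\ne0$, the point $y_j$ has a different sign with probability at least $1/2$. These two halfspaces therefore have total score at least $r/8$ on $J$.

Remove rich families of size $r$ for as long as possible, using two halfspaces for each. If at least $k/2$ indices are removed, the total score is at least $k/16$, and (2) follows from (3).

**Step 2(b): Finding a common subspace.** Otherwise, more than $k/2$ indices remain. Among them, choose a largest rich family $J$ of size less than $r$. One exists because the empty family is rich. Let $R$ consist of the other remaining indices, so that $|R|\ge k/4$.

Let $F$ be the random span of $\{x_j,y_j:j\in J\}$. For $j\in R$, the family $J\cup\{j\}$ is not rich. Adding $x_j,y_j$ thus raises the dimension of $F$ by less than $3/2$ in expectation. Hence it raises the dimension by at most one with probability at least $1/4$. Fix an outcome of $F$ for which the average of this conditional probability over $j\in R$ is at least $1/4$. Note that $\dim F\le2r$.

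Call two points outside $F$ *equivalent* if $F+\mathbb Rx=F+\mathbb Ry$. Let $\alpha_j$ be the probability that $x_j,y_j$ are equivalent, and let $\beta_j$ be the probability that at least one lies in $F$. By the choice of $F$, the average of $\alpha_j+\beta_j$ over $R$ is at least $1/4$.

Let $K_j$ be a largest equivalence class in $S_j\setminus F$, taken to be empty if $S_j\subset F$. If $s=|S_j|$ and $t=|K_j|\ge1$, then $\alpha_j\le\frac{t-1}{s-1}\le\frac ts$. So in every case, both points lie in $K_j$ with probability at least $\alpha_j^2$.

Call a pair from $S_j$ *good* if it meets $F$ or lies in $K_j$. By convexity,
$$\sum_{j\in R}\Pr\big((x_j,y_j)\text{ is good}\big)\ge\sum_{j\in R}(\beta_j+\alpha_j^2)\ge\frac12\sum_{j\in R}(\alpha_j+\beta_j)^2\ge\frac k{128}.$$

**Step 2(c): Separating the good pairs.** We add three groups of halfspaces.

1. Choose a linear function that vanishes on $F$ and at no data point outside $F$. Its two halfspaces separate every pair with exactly one point in $F$.
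2. While there are $r$ unprocessed nonempty classes $K_j$ whose representatives are independent modulo $F$, halve them using Lemma 3.
3. The unprocessed classes and $F$ now span at most $3r$ dimensions. Apply Lemma 1 to the data in this span.

In expectation, these halfspaces separate at least half of the good pairs in each $S_j$, $j\in R$. Some outcome therefore has total score at least $k/256$. The number of halfspaces is at most $2+k/r+3mr+23\sqrt{3r}/\gamma$, which is $O(\Phi(k))$ by (3). This proves (2).

**Step 3: Giving every point its own code.** We use the geometric summation familiar from polynomial partitioning (Guth and Katz, 2015). A family of halfspaces partitions a set into *cells*, where two points share a cell if they are not separated. Let $\eta=2^{-10}$. Say that the family *breaks* $S$ if every cell of $S$ has at most $(1-\eta)|S|$ points.

An unbroken set has score less than $2\eta=1/512$, since a separated pair must include a point outside the largest cell. The family in (2) thus breaks at least $k/512$ sets. Repeating on the unbroken sets, we break all $k$ sets using
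$$\sum_{i\ge0}O\big(\Phi((511/512)^ik)\big)=O(\Phi(k))$$
halfspaces.

Now put $n_i=(1-\eta)^in$. Suppose that every cell of $\mathcal D$ has at most $n_i$ points, and that $n_i\ge2$. At most $n/n_{i+1}$ cells have more than $n_{i+1}>1$ points. Breaking them costs $O(\Phi(n/n_{i+1}))$ halfspaces and leaves all cells with at most $n_{i+1}$ points.

Once $n_i<2$, all cells are singletons. The numbers $n/n_{i+1}$ that occur form a geometric progression bounded by $n$, so the total is $h=O(\Phi(n))$.

**Step 4: Reading off the labels.** This step combines block indexing, as in Yun et al. (2019), with a telescoping sum, as in Siu et al. (1991). Let $k=\lceil\sqrt n\rceil$. Sort $\mathcal D$ along a linear function that is injective on it. Using fewer than $k$ parallel hyperplanes, divide it into at most $k$ consecutive blocks of at most $k$ points.

The first layer consists of these hyperplanes and the $h$ separating halfspaces, whose outputs we denote by $z_1,\dots,z_h$. Any real function of the block index $i(x)$ is affine in the outputs of this layer. So is $u(x)=\sum_l2^lz_l(x)$, which is injective on $\mathcal D$.

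List block $i$ by increasing $u$, preceded by a dummy label 0. Let $t_{i,1}<t_{i,2}<\cdots$ be the values of $u$ at which the label changes. Pad this list to length $k$ with numbers larger than every value of $u$. The second layer computes
$$g_j(x)=\sigma\big(u(x)-t_{i(x),j}\big),\qquad j=1,\dots,k.$$
The active neurons form an initial segment, whose length is the number of label changes up to $x$. Hence $\sigma\big(\sum_j(-1)^{j+1}g_j(x)-1\big)$ is the label of $x$. This gives hidden widths $(h+k,k)$.

For widths $(h,h+k,k)$, use only the separating halfspaces in the first layer. The resulting codes in $\{0,1\}^h$ are separated by $h$ coordinate halfspaces, so the construction just given applies to them. ∎

### A.1 Proof of helper lemmas for Theorem 1

**Proof of Lemma 1.** Choose at most $r$ coordinates whose projection is injective on the affine hull of $Y$, and discard the others. Rescale each remaining alphabet to have minimum 0 and maximum 1. Place a coordinate hyperplane inside each gap shorter than $\gamma$. This uses at most $mr$ halfspaces, and finishes the proof if $\gamma=\infty$.

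Otherwise, any pair $x,y$ that is still unseparated differs by at least $\gamma$ in some coordinate. Take a vector $w$ of independent random signs and an independent $\tau$ uniform on $[-4\sqrt r,4\sqrt r]$. Conditioning on the signs of the other coordinates shows that $|\langle w,x-y\rangle|\ge\gamma$ with probability at least $1/2$. By Chebyshev's inequality, each of $\langle w,x\rangle$ and $\langle w,y\rangle$ falls outside the range of $\tau$ with probability at most $1/16$.

Thus $\{\langle w,\cdot\rangle\ge\tau\}$ separates the pair with probability at least $\frac38\cdot\frac\gamma{8\sqrt r}\ge\frac\gamma{22\sqrt r}$. Taking $\lceil22\sqrt r/\gamma\rceil\le23\sqrt r/\gamma$ independent copies leaves a failure probability of at most $1/e$. ∎

**Proof of Lemma 2.** Choose a linear map $T:\mathbb R^{d+1}\to\mathbb R^{r+1}$ that sends every independent set of $r+1$ data vectors to a basis. A generic map has this property.

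For a unit vector $u\in\mathbb R^{r+1}$, consider the median of $\langle u,Tx\rangle$ over each of the $r$ sets, averaging the two middle values for sets of even size. These medians are continuous odd functions of $u$. By the Borsuk–Ulam theorem, they have a common zero $u$. Then $f(x)=\langle u,Tx\rangle$ has the required signs. If it vanished on $r+1$ independent data vectors, $u$ would be orthogonal to a basis. ∎

**Proof of Lemma 3.** Write each $x\in K_j$ as $\lambda_x(z_j+u_x)$, with $\lambda_x\ne0$ and $u_x\in F$. Within $K_j$, the vectors $u_x$ are distinct, because no two data vectors are proportional. Choose a linear function $f$ on $F$ that takes distinct values on them, for every $j$.

The values $f(z_j)$ can be chosen independently. As $f(z_j)$ runs through $\mathbb R$, the points of $K_j$ change sides one at a time, each exactly once. The number of them in $\{f\ge0\}$ therefore moves from some $a$ to $|K_j|-a$ in steps of size one. At some value, $K_j$ is halved. Make this choice for every $j$, and extend $f$ linearly. ∎

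## Appendix B. Proof of Theorem 2 and Corollary 1

We use three standard facts.

- **Counting.** Halfspaces in $\mathbb R^d$ cut out at most $(t+1)^{d+1}$ subsets of any $t$ points.
- **Relative deviations** (Vapnik–Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Suppose that a family of events in a finite probability space cuts out at most $S$ subsets of any $2M$ points, and that each event has probability at most $p$. Then, with positive probability, every event contains at most $2pM+4\ln(8S)$ of $M$ independent samples.
- **Esseen's inequality** (Esseen, 1966). For a real random variable $X$ and an interval $I$ of length $\gamma$,
$$\Pr(X\in I)\le C\gamma\int_{-1/\gamma}^{1/\gamma}|\mathbb Ee^{2\pi isX}|\,ds.$$

**Step 1: A distribution on the alphabet.** Rescale $A$ to have minimum 0 and maximum 1. Put $\gamma=\gamma_m$, and let $[a,a+\gamma]$ be a gap of this length. Let $U$ be the union of $m$ shortest gaps.

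Choose a maximal subset $B$ of their left endpoints with pairwise distances at least $\gamma$, and put $b=|B|\le m$. By maximality, $U$ is covered by $3b$ intervals of length $\gamma$. Let $\xi$ be distributed as the equal mixture of the uniform distributions on $\{0,1\}$, on $\{a,a+\gamma\}$, and on $B$.

**Lemma 4.** *Let $k\ge1$, let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, and let $|w_1|,\dots,|w_k|\ge1$. For every interval $I$ of length $\gamma$,*
$$\Pr\Big(\sum_lw_l\xi_l\in I\Big)\le C\left(\frac\gamma{\sqrt k}+\frac1{bk}+e^{-ck}\right).\tag{4}$$

**Step 2: One random line.** Choose a uniform direction $i\in\{1,\dots,d\}$, and draw the other coordinates independently from the law of $\xi$. The resulting axis-parallel line carries $m$ *edges*, obtained by setting coordinate $i$ to the two endpoints of one of the chosen gaps. The ends of each edge have opposite parity labels.

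A halfspace $\{w_0+\langle w,x\rangle\ge0\}$ separates at most one edge of the line. If it separates one, then $w_i\ne0$ and
$$-\frac1{w_i}\Big(w_0+\sum_{l\ne i}w_lx_l\Big)\in U.$$
Order the coordinates by decreasing $|w_l|$. Suppose that $i$ has $k\ge1$ predecessors, and condition on the coordinates that follow it. By Lemma 4, the displayed event has probability at most
$$C\left(\frac{m\gamma}{\sqrt k}+\frac1k\right)+\min\{1,Cme^{-ck}\}.$$
For $k=0$ we use the bound 1. Averaging over $i$ and using $m,d\le n$, we find that any fixed halfspace separates an edge of the line with probability at most
$$p=C\left(\frac{m\gamma}{\sqrt d}+\frac{\log n}d\right).\tag{5}$$

**Step 3: All halfspaces at once.** Draw $M=\lfloor n/(2m)\rfloor$ independent lines, and let $\mathcal D$ consist of the ends of their edges. Then $|\mathcal D|\le n$, and there are $mM\ge n/4$ edges, counted with multiplicity.

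Any $2M$ lines carry at most $2n$ endpoints, so the relative deviation bound applies with $S=(2n+1)^{d+1}$. For some choice of the lines, every halfspace therefore separates $O(pM+d\log n)$ edges. The first layer must separate all edges, so its width is
$$\Omega\left(\frac{mM}{pM+d\log n}\right).$$
Substituting (5) gives (1). For the last assertion of the theorem, take $d=\big\lceil\max\{(n\gamma/\log n)^{2/3},\sqrt{n/m}\}\big\rceil$. ∎

### B.1 Proof of Lemma 4

Let $\psi(s)=\mathbb Ee^{2\pi is\xi}$, and let $\xi'$ be an independent copy of $\xi$. Define
$$\rho(s)=\sqrt{1-|\psi(s)|^2}=\sqrt{2\,\mathbb E\sin^2\big(\pi s(\xi-\xi')\big)}.$$
This function is even and subadditive, and $\rho(s)\le5|s|$. Each of the events $|\xi-\xi'|=1$ and $|\xi-\xi'|=\gamma$ has probability at least $1/18$. Hence
$$\rho(s)\ge\tfrac23\max\{\operatorname{dist}(s,\mathbb Z),\ \operatorname{dist}(\gamma s,\mathbb Z)\}.\tag{6}$$

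Let $\psi_B(s)=b^{-1}\sum_{x\in B}e^{2\pi isx}$. We integrate $|\psi_B|^2$ against $(1-\gamma|s|)_+$ and use the spacing of $B$. With $\operatorname{sinc}t=(\sin t)/t$, this gives
$$\int_{|s|\le1/(2\gamma)}|\psi_B|^2\le\frac2{\gamma b^2}\sum_{x,y\in B}\operatorname{sinc}^2\frac{\pi(x-y)}\gamma\le\frac2{\gamma b}\Big(1+\sum_{j\ge1}\frac2{\pi^2j^2}\Big)\le\frac3{\gamma b}.\tag{7}$$

We claim that for every interval $J$ of length $1/(2\gamma)$ and every $0<\tau\le1/68$, the set $E=\{s\in J:\rho(s)\le\tau\}$ has measure
$$|E|\le C\left(\tau+\frac{\tau^2}{\gamma b}\right).\tag{8}$$

Assume that $E$ is nonempty, and fix $s_0\in E$. For $s\in E$, we have $\rho(s-s_0)\le2\tau$ and $\gamma|s-s_0|\le1/2$. By (6), $|s-s_0|\le3\tau/\gamma$, and $s-s_0$ is within $3\tau$ of an integer. That integer belongs to
$$Z=\{z\in\mathbb Z:\ \rho(z)\le17\tau,\ |z|\le6\tau/\gamma\}.$$
It follows that $|E|\le6\tau|Z|$.

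Put $N=\lfloor1/(68\tau)\rfloor$. The $N$-fold sumset of $Z$ contains at least $N(|Z|-1)+1$ integers. Each such integer $z$ satisfies $\rho(z)\le1/4$ and $|z|\le1/(10\gamma)$. The intervals of radius $1/20$ around them are disjoint and lie in $[-1/(2\gamma),1/(2\gamma)]$. On these intervals $\rho\le1/2$, and therefore $|\psi_B|\ge3|\psi|-2\ge1/2$. By (7),
$$\frac{N(|Z|-1)}{40}\le\frac3{\gamma b}.$$
Thus $|Z|\le1+C\tau/(\gamma b)$, which proves (8).

We have $|\psi|^k\le e^{-k\rho^2/2}$. Using (8) for $\tau\le1/68$ and the length of $J$ for larger $\tau$, we obtain
$$\int_J|\psi|^k\le\int_0^\infty k\tau e^{-k\tau^2/2}\,\big|\{s\in J:\rho(s)\le\tau\}\big|\,d\tau\le C\left(\frac1{\sqrt k}+\frac1{\gamma bk}+\frac{e^{-ck}}\gamma\right).$$

For $|w|\ge1$, the interval $[-|w|/\gamma,|w|/\gamma]$ is covered by at most $5|w|$ intervals of length $1/(2\gamma)$. After a change of variables, $\int_{-1/\gamma}^{1/\gamma}|\psi(ws)|^k\,ds$ therefore obeys the same bound, up to a factor 5. Finally, the inequalities of Esseen and Hölder give
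$$\Pr\Big(\sum_lw_l\xi_l\in I\Big)\le C\gamma\prod_{l=1}^k\left(\int_{-1/\gamma}^{1/\gamma}|\psi(w_ls)|^k\,ds\right)^{1/k},$$
and (4) follows. ∎

### B.2 Proof of Corollary 1

Put $m_0=\min\{q-1,\lfloor n/2\rfloor\}$. Let $m\le m_0$ be the largest positive index with $\sqrt{mn}\le n^{1/3}\gamma_m^{-2/3}$, or let $m=0$ if there is none. Then $\sqrt{mn}\le\Psi_A(n)$. There are three cases.

- If $m<m_0$, then $n^{1/3}\gamma_{m+1}^{-2/3}\le\Psi_A(n)$. Apply Theorem 1 with $(m,\gamma_{m+1})$.
- If $m=q-1$, apply Theorem 1 with $(m,\infty)$.
- If $m=\lfloor n/2\rfloor$, then $\Psi_A(n)\ge n/2$. Separate the points by $n-1$ parallel hyperplanes, and use Step 4 of Appendix A.

This proves the upper bounds. Theorem 2 gives the lower bound $c\,\Psi_A(n)/\log n$ for both quantities.

The remaining term is the classical counting bound. For $d=\lfloor\log n\rfloor$, the set $A^d$ contains a two-letter cube with more than $n/2$ and at most $n$ points. Consider a network with $N$ neurons. Once the outputs of the earlier neurons on this cube are fixed, the next neuron has at most $(n+1)^{d+N+1}$ possible output patterns. Memorization thus requires $(n+1)^{N(d+N+1)}\ge2^{n/2}$, so $N=\Omega(\sqrt{n/\log n})$. ∎

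## Appendix C. Proof of Theorem 3

We first construct, for every sufficiently large $d$, a list of $d^2$ ternary edges of which any halfspace separates $O(d)$. Edges and their base points are counted with multiplicity.

**Step 1: The random edges.** Put
$$\Lambda=(2d+1)\cdot(2d+1)!,\qquad L=4\Lambda,\qquad\varepsilon_l=L^{-4l},\qquad G=\prod_{l=1}^d\{0,\varepsilon_l,1\}.$$
For each direction $i$, draw $d$ *base points* uniformly from $\{x\in G:x_i=0\}$, with all draws independent. A base point $x$ of direction $i$ defines the edge $\{x,x+\varepsilon_ie_i\}$.

Define the feature vector
$$\phi(x)=\big(1,\ (\mathbf 1_{x_l=1})_l,\ (\mathbf 1_{x_l=\varepsilon_l})_l\big)\in\{0,1\}^{2d+1}.$$
Every affine function on $G$ is linear in $\phi$. For a subspace $V\subset\mathbb R^{2d+1}$, say that $x$ *lies in* $V$ if $\phi(x)\in V$. Let $\mu(V)$ be the fraction of $G$ that lies in $V$. Each random base point lies in a fixed $V$ with probability at most $3\mu(V)$.

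Call coordinate $l$ *active* for $V$ if some vector of $V^\perp$ is nonzero in one of the two entries belonging to $l$. If $V$ has $k\ge1$ active coordinates, then
$$\mu(V)\le C/\sqrt k.\tag{9}$$
To see this, take a generic $a\in V^\perp$ and a uniform $x\in G$. Then $\langle a,\phi(x)\rangle$ is a sum of independent variables, $k$ of which have no atom larger than $2/3$. By the Kolmogorov–Rogozin inequality (see Esseen, 1966), every atom of such a sum has mass $O(1/\sqrt k)$.

**Lemma 5.** *For large $d$, the base points can be chosen so that every subspace $V$ spanned by some of their feature vectors has the following properties.*

1. *If $V$ has at most $d^{1/4}$ active coordinates, then at most $18d\mu(V)+d^{2/3}$ base points of any one direction lie in $V$.*
2. *If $I$ is a set of directions with $|I|\mu(V)\le d^{-1/10}$, then at most $63d$ base points with direction in $I$ lie in $V$.*

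Fix such a choice.

**Step 2: The subspaces associated with a halfspace.** Let $f(x)=w_0+\langle w,x\rangle$, and put $g_i=\varepsilon_i|w_i|$. If $\{f\ge0\}$ separates an edge of direction $i$ with base point $x$, then $g_i>0$ and $|f(x)|\le g_i$.

List the directions with $g_i>0$ as $i_1,i_2,\dots$, in decreasing order of $g_i$. Let $V_t$ be spanned by the feature vectors of the base points of separated edges with directions $i_t,i_{t+1},\dots$. Then $V_1\supseteq V_2\supseteq\cdots$.

**Lemma 6.** *For every $t$, we have $\mu(V_t)\le(2/3)^{\sqrt t-1}$.*

**Step 3: Counting the separated edges.** Let $T=\lceil\log^3d\rceil$. We divide the directions $i_t$ into three groups, any of which may be empty.

- Suppose that $t>T$. The base points of the separated edges lie in $V_{T+1}$, and $\mu(V_{T+1})\le d^{-2}$ for large $d$. Part 2 of Lemma 5, applied to all directions, bounds their total number by $63d$.
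- Suppose that $t\le T$ and $V_t$ has at most $d^{1/4}$ active coordinates. Part 1 of Lemma 5 and Lemma 6 bound the total by $18d\sum_t(2/3)^{\sqrt t-1}+Td^{2/3}=O(d)$.
- Let $t_0$ be the first of the remaining indices. The base points of all remaining separated edges lie in $V_{t_0}$ and belong to at most $T$ directions. By (9), $T\mu(V_{t_0})\le CTd^{-1/8}\le d^{-1/10}$ for large $d$. Part 2 again gives at most $63d$.

Thus every halfspace separates $O(d)$ of the $d^2$ edges.

**Step 4: From three values to $q$ values.** Let $d=\lfloor\sqrt{n/q}\rfloor$. If $d$ is below the universal constant required above, then $\sqrt{qn}=O(q)$. In that case, $q$ points on a line with alternating labels prove the theorem.

Otherwise, replace each edge by $q-1$ equally spaced points, including its ends. The resulting set has at most $d^2(q-1)\le n$ points. Its $l$-th coordinate lies in the $q$-letter alphabet
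$$\left\{0,\ \frac{\varepsilon_l}{q-2},\ \frac{2\varepsilon_l}{q-2},\ \dots,\ \varepsilon_l,\ 1\right\}.$$
Under the parity labeling, each original edge carries $q-2$ consecutive pairs with opposite labels. A halfspace separates at most one of them, and does so only if it separates the original edge. The first layer therefore has width
$$\Omega\big((q-2)d^2/d\big)=\Omega(\sqrt{qn}).\qquad∎$$

### C.1 Proof of helper lemmas for Theorem 3

**Proof of Lemma 5.** We use the Chernoff bound $\Pr(X\ge t)\le(e\lambda/t)^t$. It holds for a sum $X$ of independent indicators with $\mathbb EX\le\lambda<t$.

For part 1, let $\kappa=\lfloor d^{1/4}\rfloor$. Consider all subspaces that are spanned by zero-one vectors and have at most $\kappa$ active coordinates. Such a subspace is determined by its active coordinates and by its projection onto their entries together with the constant entry. This projection is spanned by at most $2\kappa+1$ zero-one vectors. The number of these subspaces is therefore at most
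$$(d+1)^\kappa\,2^{(2\kappa+1)^2}=2^{O(\sqrt d)}.$$
For a fixed subspace and direction, the Chernoff bound with $\lambda=3d\mu(V)$ gives a failure probability of at most $2^{-d^{2/3}}$. The total failure probability tends to zero.

For part 2, fix $I$ and the indices of at most $2d+1$ base points that span $V$. For large $d$, there are at most $2^d(d^2+1)^{2d+1}\le2^dd^{5d}$ choices. Condition on these base points, which determines $V$.

If $|I|\mu(V)\le d^{-1/10}$, the expected number of other base points with direction in $I$ that lie in $V$ is at most $3d^{9/10}$. This number reaches $60d$ with probability at most $d^{-6d}$. The total failure probability again tends to zero. Adding the spanning points themselves gives at most $63d$. ∎

**Proof of Lemma 6.** Put $g=g_{i_t}$. Choose a basis of $V_t$ from its defining feature vectors. The corresponding points all satisfy $|f|\le g$. By Cramer's rule, applied to a nonsingular square submatrix, any zero-one vector in $V_t$ has coefficients of absolute value at most $(2d+1)!$ in this basis. Hence, for uniform $x\in G$,
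$$\mu(V_t)\le\Pr\big(|f(x)|\le\Lambda g\big).\tag{10}$$

Each coordinate $l\in\{i_1,\dots,i_t\}$ has two *jumps*, $\varepsilon_l|w_l|$ and $|w_l|$. These are the absolute changes in $f$ when $x_l$ moves from 0 to $\varepsilon_l$ or to 1. Define the *scale* of a jump $y$ as $\log_L(y/g)$. Both scales of coordinate $l$ are nonnegative, and they differ by $4l$.

Choose a maximal collection of jumps, at most one per coordinate, whose scales are at least 1 and pairwise at least 1 apart. Let $j$ be its size, and let $\Sigma$ consist of these scales and 0.

By maximality, both scales of an unchosen coordinate $l$ are at distance less than 1 from $\Sigma$. So $4l$ is at distance less than 2 from a positive difference of two elements of $\Sigma$. Each difference accounts for at most one value of $l$. Therefore
$$t\le j+\binom{j+1}2\le(j+1)^2.$$

Every chosen jump is at least $Lg$, and successive jumps have ratio at least $L$. Since $L=4\Lambda\ge4$, any nontrivial combination of them with coefficients in $\{-1,0,1\}$ has absolute value at least $\frac23Lg>2\Lambda g$.

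Call a chosen coordinate *live* if $x_l$ is one of the two values that define its chosen jump. These events are independent and have probability $2/3$. Condition on the set of live coordinates and on the values of all other coordinates. If $s$ coordinates are live, then $f(x)$ is uniform on $2^s$ values whose pairwise distances exceed $2\Lambda g$. At most one of these values lies in $[-\Lambda g,\Lambda g]$. By (10),
$$\mu(V_t)\le\mathbb E\,2^{-s}=(2/3)^j\le(2/3)^{\sqrt t-1}.\qquad∎$$
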